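# Learning Market Equilibria from Biased Gaussian Readings: Matching Bounds on Efficiency and Information Release

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Le Cadre, Datar, Guckert and Altman study a peer-to-peer electricity market in which $N$ End Users (EUs) report Gaussian readings of their nominal demands. They measure information release by the Kullback–Leibler divergence between a biased and an unbiased reading, and compare it numerically with efficiency. We determine the best possible trade-off, in the worst case over bounded nominal demands, when readings are the only messages. Fix a public noise variance $V$, a number of rounds $T\ge\max\{2,V\}$, and an imbalance penalty of weight $O(1/N)$. Let the EUs release $I$ nats in total, with $M=N/(1+I)$ above an absolute constant. Every well-conditioned quadratic market with elastic supply can be cleared with efficiency gap $O(M(\log\log M/\log M)^2)$. In an explicit market where a demand limit can bind, no interactive protocol does better. The bounds extend, with matching orders, to all penalty weights and all such $T$ and $V$. For the estimation of a non-smooth aggregate we also find the sharp constant when $I\to\infty$ and $I/N\to0$: it is the constant of Cai and Low divided by $2I$, with $N/I$ in place of $N$.

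***Index Terms*—** Market Equilibrium, Statistical Privacy, Minimax Lower Bound, Polynomial Approximation.

## I. INTRODUCTION

The price that clears an electricity market depends on the nominal demand of every End User (EU). If the dependence is affine, independent noise in the reported demands averages out, and a large market can be both private and efficient. Capacity limits put kinks in the demand curves. Noise does not average out across a kink, so the market needs information that unbiased readings do not carry.

### A. Problem Statement

In the model of Le Cadre, Datar, Guckert and Altman [1], EU $n$ has nominal demand $\theta_n$ and sends a reading with law $\mathcal N(\hat\theta_n,V_n)$ to a Data Aggregator (DA). The information it releases is defined as $(\hat\theta_n-\theta_n)^2/(2V_n)$. If the DA's affine estimate of the dispatch is perfect, efficiency is reached without any bias [1, Prop. 4]. In the simulations, however, the efficient equilibrium releases much more information than the inefficient ones [1, Sec. VII-C].

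We ask how far any other contract, solution concept or learning algorithm based on readings could improve this picture. What is the smallest efficiency gap compatible with a total release of $I$ nats?

### B. Main Contributions

i) We prove a lower bound on the efficiency gap of every protocol whose only messages are readings. It holds in an explicit market, for budgets up to a small constant per EU. The EUs may interact, use non-Gaussian noise, and base their decisions on their own exact demand.

ii) We match this bound in every well-conditioned quadratic market with elastic supply, using non-interactive protocols with at least two rounds. The two bounds agree up to constants in the market size, the budget, the imbalance penalty, and the precision $T/V\ge1$.

iii) We find the sharp asymptotic risk for the DA's estimation of non-smooth aggregates, when $I\to\infty$ and $I/N\to0$.

iv) We deduce the cost of learning when information has a fixed price. In our example, with fixed precision and penalty weight $O(1/N)$, the gap plus the cost of information is at best of order $\sqrt N\log\log N/\log N$.

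### C. Reviewed Literature

Privacy in peer-to-peer markets is studied in [1], [2], and the stochastic gradient methods of [1] build on [3]. These works analyze particular equilibria and algorithms. Differentially private equilibrium computation [4], [5] constrains how the output varies with the private data. The budget of [1] instead constrains the departure from an unbiased reading.

The closest results concern $I=0$. Following Lepski, Nemirovski and Spokoiny [6], Cai and Low [7] proved that the minimax squared error for $N^{-1}\sum_n|\theta_n|$, with $|\theta_n|\le1$ and unit Gaussian noise, is asymptotic to $\beta_*^2(\log\log N/\log N)^2$. Here $\beta_*\approx0.28017$ is Bernstein's constant. General additive functionals are treated in [8], [9]. We take moment-matching priors and Hermite estimators from this literature, in which the observation channel is fixed.

For channels chosen by the agents, Barnes and Özgür [10] bound Fisher information by mutual information, also under interaction, and apply the van Trees inequality [11]. In our setting the unbiased readings can already carry mutual information of order $N$, so this gives only a parametric bound. Our Prop. 1 charges only for the departure from unbiased readings, and also applies to decisions taken with private information. To our knowledge, the dependence on the budget and on the penalty obtained here is new.

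Our protocols use three known devices: weak signals spread under a divergence budget, as in covert communication [12]; randomly sampled frequencies [13]; and monotone rearrangement [14].

Sec. II gives the model and Sec. III the results. Sec. IV proves the lower bounds. Secs. V and VI describe and analyze the algorithms. Sec. VII draws consequences, and Sec. VIII concludes.

### Notations

$\|\cdot\|$ is the Euclidean norm, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for a random variable $X$. We write $u_+=\max\{u,0\}$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\kappa$ in Asm. 1. The error of best uniform approximation of $f$ on $[-1,1]$ by polynomials of degree at most $k$ is $e_k(f)$. Bernstein's theorem states that $k\,e_k(|\cdot|)\to\beta_*$; see [7, Sec. 3.1]. The Hermite polynomials $H_l$ are orthogonal for the standard Gaussian density $\phi$, with $\int H_l^2\phi=l!$.

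## II. A MARKET CLEARED FROM READINGS

### A. Description of the Agents

*1) The End Users:* All quantities are deviations from a public reference point, scaled so that $\theta\in\Theta=[-1,1]^N$. EU $n$ chooses its demand and generation $x_n=(D_n,G_n)\in[\underline D_n,\overline D_n]\times[\underline G_n,\overline G_n]$. Its net import is $Q_n=D_n-G_n-G_n^{nc}$ and its cost is
$$j_n(x_n,\theta_n)=\tilde a_n(D_n-\theta_n)^2+\tfrac{a_n}{2}G_n^2+b_nG_n .$$
This is the cost in [1], without its constant terms and its uniform network charge, which only shifts the price. Everything except $\theta$ is public. The responses to a price $p$ are
$$\mathsf D_n(\theta_n,p)=\operatorname{proj}_{[\underline D_n,\overline D_n]}\Big(\theta_n-\frac p{2\tilde a_n}\Big),\qquad \mathsf G_n(p)=\operatorname{proj}_{[\underline G_n,\overline G_n]}\Big(\frac{p-b_n}{a_n}\Big).$$
The excess demand is $Z(p,\theta)=\sum_n[\mathsf D_n(\theta_n,p)-\mathsf G_n(p)-G_n^{nc}]$.

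*Assumption 1:* There are $\kappa\in(0,1]$ and an interval $\mathcal P=[\underline p,\overline p]$ such that:

- $2\tilde a_n,a_n\in[\kappa,1/\kappa]$ for all $n$;
- $Z(\underline p,\theta)\ge0\ge Z(\overline p,\theta)$ for all $\theta\in\Theta$;
- the supply $\sum_n\mathsf G_n$ has slope at least $\kappa N$ on $\mathcal P$.

Thus $-Z(\cdot,\theta)$ has slopes in $[\kappa N,2N/\kappa]$ on $\mathcal P$ and a unique root $p^*$ there. The responses $x^*=x^*(\theta)$ to $p^*$ minimize $\sum_nj_n$ subject to $\sum_nQ_n=0$. They form the efficient Variational Equilibrium (VE) of [1].

*2) The Market Operator:* Decisions based on readings need not balance. We value the imbalance at the equilibrium price and add a quadratic penalty of weight $\xi\ge0$. The efficiency gap is
$$\operatorname{Gap}(x,\theta)=\sum_n\big[j_n(x_n,\theta_n)-j_n(x_n^*,\theta_n)\big]+p^*\sum_nQ_n+\xi\Big(\sum_nQ_n\Big)^2 .$$
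For a balanced dispatch, this is the excess social cost.

*3) The Data Aggregator:* The DA draws a public random seed and broadcasts the readings. Let $\Pi_r$ consist of the seed and the readings of the first $r$ rounds, and let $\Pi=\Pi_T$.

*Definition 1 (Protocol):* In round $r\le T$, the EUs independently draw readings $Y_{n,r}$ from arbitrary kernels $M_{n,r}(\cdot\mid\theta_n,\Pi_{r-1})$. Each reading has a public reference variance $V_{n,r}\ge V$, which may depend on $\Pi_{r-1}$. At the end, EU $n$ takes a feasible decision $x_n(\theta_n,\Pi)$. The information it releases is
$$I_n(\theta)=\mathbb E_\theta\sum_{r=1}^T\operatorname{KL}\big(M_{n,r}(\cdot\mid\theta_n,\Pi_{r-1})\,\big\|\,\mathcal N(\theta_n,V_{n,r})\big).\tag{1}$$
The protocol has budget $I$ if $\sum_nI_n(\theta)\le I$ for all $\theta\in\Theta$.

For a reading with law $\mathcal N(\hat\theta_n,V_{n,r})$, the summand in (1) is exactly the measure of [1]. We study
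$$\mathcal R=\inf_{\text{protocols of budget }I}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\operatorname{Gap}(x,\theta).$$

*Remark 2.1:* In [1], the operator may also announce the exact total imbalance. We exclude this, since repeated noiseless announcements locate the price by bisection and (1) would not charge for them. Similarly, a variance chosen as a function of $\theta_n$ is a signal, and (1) charges for it. We impose no incentive constraints. The lower bounds therefore hold under every contract, while the algorithms are not claimed to be equilibria.

### B. Bounds on the Efficiency Gap

*Lemma 1:* Let Asm. 1 hold and set $\Lambda_n(x_n)=j_n(x_n,\theta_n)+p^*Q_n$. For feasible $x$ and real $u,p$,
$$\operatorname{Gap}=\sum_n[\Lambda_n(x_n)-\Lambda_n(x_n^*)]+\xi\Big(\sum_nQ_n\Big)^2\ge\frac\kappa2\|x-x^*\|^2+\xi\Big(\sum_nQ_n\Big)^2,\tag{2}$$
$$\Lambda_n\big(\mathsf D_n(u,p),\mathsf G_n(p)\big)-\Lambda_n(x_n^*)\le C\big[(u-\theta_n)^2+(p-p^*)^2\big].\tag{3}$$

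*Proof:* We have $\sum_nQ_n^*=0$, and $x_n^*$ minimizes the $\kappa$-strongly convex function $\Lambda_n$ over its box. This gives (2). If $y,y'$ are the projections of $v,v'$ on an interval, then
$$(y-v')^2-(y'-v')^2=(y-v)^2-(y'-v)^2+2(y-y')(v-v')\le2(v-v')^2.$$
Applying this to both coordinates gives (3). ■

## III. BALANCING EFFICIENCY AND INFORMATION RELEASE

Throughout, the precision $\tau=T/V$ is at least $1$. Define
$$\lambda=\min\{1+N\xi,\,N\},\qquad m=\frac N{\lambda+I},\qquad L=\log(e+m),$$
$$K=K(m,\tau)=\begin{cases}\sqrt{\tau L}&\text{if }L\le\tau,\\ L/\log(eL/\tau)&\text{if }L>\tau.\end{cases}$$
The proofs identify $1/K$ as the smallest scale that $m$ EUs can resolve with unbiased readings. In the second case $\tau\le K\le L$. In both cases,
$$\sqrt\tau\le K\le\sqrt\tau L,\qquad K\log(1+K/\tau)\le L.\tag{4}$$

**Theorem 1:** Let Asm. 1 hold, with $T\ge2$, $\tau\ge1$, $\xi\ge0$ and $0\le I\le N$. Then a non-interactive protocol with Gaussian readings of variance $V$ shows that
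$$\mathcal R\le C\,\frac{\lambda m}{K^2}.$$

*Example 1:* Let $2\tilde a_n=a_n=1$, $b_n=G_n^{nc}=0$, $D_n\in[0,2]$ and $G_n\in[-1,2]$. Asm. 1 holds with $\kappa=1$ and $\mathcal P=[0,1]$. Only the limit $D_n\ge0$ can bind, and
$$D_n^*=(\theta_n-p^*)_+,\qquad G_n^*=p^*=\frac1N\sum_i(\theta_i-p^*)_+ .$$

**Theorem 2:** There are absolute constants $c,m_0>0$ such that, in Example 1, for all $\tau\ge1$, $\xi\ge0$, $I\ge0$ and $N\ge m_0(1+I)$,
$$\mathcal R\ge c\,\frac{\lambda m}{K^2}.$$

The DA also wants to estimate aggregates, such as the mean demand at a posted price. For this task we obtain the exact constant.

**Theorem 3:** Fix $T\ge2$ and $V\le T$. Let $f$ be continuous on $[-1,1]$, with $e_k(f)\sim\beta k^{-\nu}$ for some $\beta,\nu>0$. If $I\to\infty$ and $N/I\to\infty$, then
$$\inf\ \sup_{\theta\in\Theta}\mathbb E_\theta\Big(X(\Pi)-\frac1N\sum_nf(\theta_n)\Big)^2\sim\frac{\beta^2}{2I}\Big(\frac{\log\log(N/I)}{\log(N/I)}\Big)^{2\nu},$$
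where the infimum is over protocols of budget $I$ and estimators $X$. For $f=|\cdot|$, this holds with $\beta=\beta_*$ and $\nu=1$.

Unbiased readings alone give a logarithmic rate. Sending $f(\theta_n)$ through the bias alone gives the rate $1/I$. Theorem 3 shows that the two gains multiply.

## IV. LOWER BOUNDS

### A. A Family of Priors

Fix $\rho>0$, an integer $k\ge1$, and a continuous function $f$ on $[-\rho,\rho]$. Let $\Delta>0$ be the error of its best approximation of degree at most $k$. By Chebyshev's theorem [15], the residual takes the values $\pm\Delta$ alternately at $k+2$ points. The divided-difference weights at these points alternate in sign and annihilate polynomials of degree at most $k$. Normalizing them gives a finitely supported probability $\mu$ and a sign function $s$ with
$$\int u^ls\,d\mu=0\quad(0\le l\le k),\qquad\int fs\,d\mu=\Delta .$$

Fix $t_0\in(0,1/2]$. For $|t|\le t_0$, define the probability $\mu_t=(1+ts)\mu$ and its score $h^t=s/(1+ts)$. Then $\int h^t d\mu_t=0$ and $|h^t|\le B:=1/(1-t_0)\le2$. With $u\sim\mu_t$ and an independent standard Gaussian $g$, set
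$$\chi^2=\sup_{|t|\le t_0}\mathbb E\Big[\mathbb E\big[h^t(u)\mid u+\tau^{-1/2}g\big]^2\Big].$$
This bounds the Fisher information about $t$ in the unbiased readings of one EU.

*Lemma 2:* If $k\ge13\tau\rho^2$, then $\chi^2\le2(13\tau\rho^2/k)^k$.

The proof follows a computation in [7] and is in the Appendix.

Draw $t$ from the density $w(t)=t_0^{-1}\cos^2(\pi t/(2t_0))$ on $[-t_0,t_0]$, and put $\ell=w'(t)/w(t)$. Then
$$\mathbb E\ell=0,\qquad\mathbb E\ell^2=\pi^2/t_0^2,\qquad -t\ell\ge0,\qquad\mathbb E[-t\ell]=1.\tag{5}$$
Given $t$, draw $u_1,\dots,u_N$ independently from $\mu_t$. Run a protocol on $\theta_n=p_0+u_n$, where the constant $p_0$ is such that $\theta\in\Theta$. Define
$$h_n=h^t(u_n),\qquad\hat h_n=\mathbb E[h_n\mid t,\Pi],\qquad S=\ell+\sum_n\hat h_n .$$

### B. An Information Inequality

*Proposition 1:* For every protocol of budget $I$:

(a) $\mathbb E[X(S+h_n-\hat h_n)]=0$ for every bounded $X=X(\theta_n,\Pi)$. In particular, $\mathbb E[XS]=0$ if $X$ depends only on $\Pi$.

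(b) $\mathbb ES^2=\pi^2/t_0^2+\sum_n\mathbb E\hat h_n^2$.

(c) For every $\eta\in(0,1)$,
$$\sum_n\mathbb E\hat h_n^2\le\frac2{1-\eta}\Big(B^2I+e^{1/(2\eta)}N\chi^2\Big).$$

*Proof:* The likelihood of $\Pi$ is a product of $N$ factors, and the $n$th depends on $\theta$ only through $\theta_n$. Hence the $u_n$ are independent given $(t,\Pi)$.

(a) The variable $\ell+\sum_ih_i$ is the logarithmic derivative in $t$ of $w(t)\prod_i(1+ts(u_i))$, which vanishes at $\pm t_0$. Its conditional mean given $\theta$ is therefore zero. Since $t$ and $\Pi$ are independent given $\theta$, we get $\mathbb E[X(\ell+\sum_ih_i)]=0$. For $i\ne n$, conditional independence lets us replace $h_i$ by $\hat h_i$.

(b) We have $\mathbb E[\hat h_n\mid t]=0$. For $i\ne n$, conditional independence gives $\mathbb E[\hat h_n\hat h_i\mid t]=\mathbb E[h_nh_i\mid t]=0$.

(c) Fix $n$ and condition on $t$. Let $\mathbb P$ be the law of $(\theta,\Pi)$. Let $\mathbb P^\circ$ be the law obtained when EU $n$ alone replaces its kernels by $\mathcal N(\theta_n,V_{n,r})$. By the chain rule, $\operatorname{KL}(\mathbb P\|\mathbb P^\circ)=\mathbb EI_n(\theta)$.

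Under $\mathbb P^\circ$, the transcript can be generated from $T$ independent $\mathcal N(\theta_n,V)$ variables and further independent randomness. Their mean is sufficient for $\theta_n$ and has variance $1/\tau$. By Jensen's inequality, $h^\circ=\mathbb E^\circ[h_n\mid\Pi]$ satisfies $\mathbb E^\circ(h^\circ)^2\le\chi^2$.

Take a version of $\hat h_n$ that is bounded by $B$ on all transcripts, and set
$$F=B^{-2}\Big(\hat h_nh_n-\frac{1+\eta}2\hat h_n^2\Big).$$
Apply Hoeffding's lemma to $h_n\in[-B,B]$, conditionally on $\Pi$:
$$\mathbb E^\circ[e^F\mid\Pi]\le\exp\frac{\hat h_nh^\circ-\eta\hat h_n^2/2}{B^2}\le\exp\frac{(h^\circ)^2}{2\eta B^2}\le1+e^{1/(2\eta)}\frac{(h^\circ)^2}{B^2}.$$
The last step uses convexity and $|h^\circ|\le B$. Under $\mathbb P$, we have $\mathbb EF=(1-\eta)\mathbb E\hat h_n^2/(2B^2)$. The Donsker–Varadhan inequality $\mathbb EF\le\operatorname{KL}(\mathbb P\|\mathbb P^\circ)+\log\mathbb E^\circ e^F$ now yields
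$$\frac{1-\eta}2\,\mathbb E\hat h_n^2\le B^2\,\mathbb EI_n(\theta)+e^{1/(2\eta)}\chi^2 .$$
Sum over $n$ and average over $t$. ■

### C. Proof of Theorem 2

We first assume $m\ge m_1$, where $m_1\ge8$ is a large absolute constant. Then $\lambda=1+N\xi$. It suffices to bound the gap averaged over the prior.

*Step 1: Choice of the prior.* Take $f(u)=u_+$ and $t_0=1/16$.

- If $L\le\tau$, take $\rho=\frac16\sqrt{L/\tau}$ and $k=\lceil L\rceil$. Then $13\tau\rho^2/k\le1/e$.
- If $L>\tau$, take $\rho=\frac16$ and $k=\lceil2K\rceil$. With $z=eL/\tau$, we have $13\tau\rho^2/k\le(\log z)/(2z)\le z^{-1/2}$.

In both cases Lemma 2 gives $\chi^2\le2e^{-L}\le2/m$. Also $k\le3L$ and $\rho/k\ge1/(18K)$. Bernstein's theorem gives $\Delta=\rho\,e_k(|\cdot|)/2\ge c\rho/k$, so
$$\Delta\ge\frac cK,\qquad\frac\rho{\sqrt m}\le\frac{C\log(e+m)}{\sqrt m}\,\Delta.\tag{6}$$
By choosing $m_1$, we can make $\rho/\sqrt m$ an arbitrarily small multiple of $\Delta$.

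Put $J=\lambda+I=N/m\ge1$. Prop. 1 with $\eta=1/2$ gives
$$\sum_n\mathbb E\hat h_n^2\le\mathbb ES^2\le CJ.\tag{7}$$
We also have $\|h_n-\hat h_n\|_2\le\|h_n\|_2\le2$.

*Step 2: The equilibrium price.* Choose $p_0=\int u_+d\mu\in[0,\rho]$, so that $\theta\in\Theta$. The offset $y^*=p^*-p_0$ is the root of
$$y\mapsto y+p_0-\frac1N\sum_n(u_n-y)_+ .$$
Let $y_t$ be the root of the conditional mean of this function given $t$. Both functions have slopes in $[1,2]$. The second equals $-t\Delta$ at $0$. Given $t$, the first has mean zero and variance at most $\rho^2/N$ at $y_t$. Therefore
$$y_t=\vartheta_t\,t\Delta\ \text{ with }\vartheta_t\in[\tfrac12,1],\qquad\|y^*-y_t\|_2\le\rho/\sqrt N.\tag{8}$$

*Step 3: Every EU misjudges the price.* Let $S_n=S+h_n-\hat h_n$. Then $\mathbb E[S_n\mid t]=\ell$ and $\|S_n\|_2\le C\sqrt J$. By Prop. 1(a), (5) and (8),
$$\mathbb E[(G_n-p_0-y_t)S_n]=-\mathbb E[y_t\ell]\ge\Delta/2 .$$
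The Cauchy–Schwarz inequality and (8) give
$$\|G_n-G_n^*\|_2\ge\frac{c\Delta-\rho/\sqrt m}{\sqrt J}.$$
For large $m_1$, (6) then yields
$$\mathbb E\|x-x^*\|^2\ge cN\Delta^2/J=cm\Delta^2.\tag{9}$$

*Step 4: Accurate decisions cannot balance.* Apply Prop. 1(a) to $X=Q_n$ and sum over $n$:
$$\sum_n\mathbb E[Q_n(h_n-\hat h_n)]=-\mathbb E\Big[S\sum_nQ_n\Big]\le C\sqrt J\,\Big\|\sum_nQ_n\Big\|_2.\tag{10}$$
Let $q_n=(u_n)_+-p_0$. Then $|q_n|\le\rho$, $\mathbb E[q_nh_n]=\Delta$ and $|Q_n^*-q_n|\le2|y^*|$. By (7), $N^{-1}\sum_n\mathbb E|q_n\hat h_n|\le C\rho/\sqrt m$. Set
$$\epsilon^2=\frac1N\sum_n\mathbb E(Q_n-Q_n^*)^2\le\frac2N\,\mathbb E\|x-x^*\|^2 .$$
Split $Q_n=q_n+(Q_n^*-q_n)+(Q_n-Q_n^*)$. Using (8), then (6) and $m\le N$, we get for large $m_1$
$$\frac1N\sum_n\mathbb E[Q_n(h_n-\hat h_n)]\ge\Delta-\frac{C\rho}{\sqrt m}-4\Big(\frac\Delta{16}+\frac\rho{\sqrt N}\Big)-2\epsilon\ge\frac\Delta2-2\epsilon .$$

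If $\epsilon\ge\Delta/8$, then (2) gives $\mathbb E\operatorname{Gap}\ge cN\Delta^2\ge c\lambda m\Delta^2$. Otherwise (10) gives $\mathbb E(\sum_nQ_n)^2\ge cNm\Delta^2$, and (2) and (9) give $\mathbb E\operatorname{Gap}\ge c(1+N\xi)m\Delta^2$. In both cases (6) proves the claim.

*Step 5: Small $m$.* Set $m_0=2m_1$ and suppose $m<m_1$. Since $N\ge2m_1(1+I)$, we can decrease $\xi$ until the new value $\lambda'$ satisfies $N/(\lambda'+I)=m_1$. This does not increase $\mathcal R$. Moreover $\lambda'm_1\ge N/2\ge\lambda m/2$, and $K(m_1,\tau)\le CK(m,\tau)$ by (4). The bound follows from the case already proved. ■

### D. The Lower Bound in Theorem 3

Write $M'=N/I$ and $k_*=\log M'/\log\log M'$. Fix $\epsilon\in(0,1/2)$. Use the prior of Sec. IV-A with
$$\rho=1,\qquad p_0=0,\qquad t_0=\epsilon,\qquad k=\lceil(1+\epsilon)k_*\rceil .$$
Lemma 2 gives $N\chi^2\le N(M')^{-1-\epsilon+o(1)}=o(I)$. Since $I\to\infty$, Prop. 1 with $\eta=\epsilon$ gives $\mathbb ES^2\le(2+o(1))I/(1-\epsilon)^3$.

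We may truncate $X$ to the range of $f$. As $\int f\,d\mu_t=\int f\,d\mu+t\,e_k(f)$, Prop. 1(a) and (5) give
$$\mathbb E\Big[\Big(X-\int f\,d\mu_t\Big)S\Big]=e_k(f).$$
Consequently
$$\Big\|X-\frac1N\sum_nf(\theta_n)\Big\|_2\ge\frac{e_k(f)}{\|S\|_2}-\frac{\max|f|}{\sqrt N}.$$
The last term is $o(e_k(f)/\sqrt I)$, because $e_k(f)\sqrt{M'}\to\infty$. Square and let $\epsilon\to0$. ■

## V. ALGORITHMS

### A. Sending a Message Through the Bias

Let $v\in\mathbb R^T$ have alternating entries $\pm(2\lfloor T/2\rfloor)^{-1/2}$, with last entry zero if $T$ is odd. It has unit norm and zero sum. To send a message $z_n\in[-1,1]$, EU $n$ reports
$$Y_{n,r}=\theta_n+\sqrt{2VI/N}\,v_rz_n+\varepsilon_{n,r},\qquad\varepsilon_{n,r}\sim\mathcal N(0,V).\tag{11}$$
This releases $Iz_n^2/N\le I/N$ nats. For $I>0$, the DA computes
$$\bar Y_n=\frac1T\sum_rY_{n,r}\sim\mathcal N\Big(\theta_n,\frac1\tau\Big),\qquad U_n=\sqrt{\frac N{2VI}}\sum_rv_rY_{n,r}\sim\mathcal N\Big(z_n,\frac N{2I}\Big).$$
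The two noises are independent. The bias thus carries a message and leaves the average reading unchanged.

For a polynomial $P$, let $\widehat P(y)=\int P(y+\mathrm i\tau^{-1/2}z)\phi(z)\,dz$ be its Hermite estimator. Write $\bar Y_n=\theta_n+\tau^{-1/2}g$. Taylor's formula and the identity $H_l(g)=\int(g+\mathrm iz)^l\phi(z)\,dz$ give
$$\widehat P(\bar Y_n)=P(\theta_n)+\sum_{l\ge1}\frac{P^{(l)}(\theta_n)}{l!\,\tau^{l/2}}H_l(g).\tag{12}$$
In particular, $\widehat P(\bar Y_n)$ is unbiased for $P(\theta_n)$.

### B. Splitting the Demand Curves

We split each demand curve into a polynomial, estimated from $\bar Y_n$, and a small residual, sent through $U_n$. The price is unknown when the readings are sent, so one message must serve all prices.

Let $d=\max\{1,\lfloor K/131\rfloor\}\ge K/262$. Let $\zeta\in[-\pi,\pi]$ have the Fejér–Korovkin density. This is an even, non-negative trigonometric polynomial of degree $d$ with $\mathbb E\cos\zeta=\cos(\pi/(d+2))$; see [15]. Hence $\mathbb E\zeta^2\le C/d^2$, and $\gamma_k=\mathbb E\cos k\zeta$ vanishes for $k>d$. For $u\in[-1,1]$, put
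$$\varphi(u)=\arccos(u/2),\qquad\psi_k(u)=\cos k\varphi(u),\qquad u^\zeta=\operatorname{proj}_{[-1,1]}\big(2\cos(\varphi(u)+\zeta)\big).$$
Then $\psi_k$ is a polynomial of degree $k$, and $|u^\zeta-u|\le2|\zeta|$.

The function $\varphi\mapsto\mathsf D_n(\operatorname{proj}_{[-1,1]}(2\cos\varphi),p)$ is even and $2$-Lipschitz. On $[0,\pi]$, its derivative is $-2\sin\varphi$ on a subinterval and zero elsewhere. Two integrations by parts show that its cosine coefficients satisfy $|c_k(n,p)|\le6/k^2$ for $k\ge1$. Thus
$$\mathsf D_n(u,p)=P_{n,p}(u)+\sum_{k\ge1}\bar c_k(n,p)\psi_k(u),\tag{13}$$
where
$$P_{n,p}(u)=\mathbb E_\zeta\mathsf D_n(u^\zeta,p)=\sum_{k=0}^d\gamma_kc_k(n,p)\psi_k(u),\qquad\bar c_k=(1-\gamma_k)c_k .$$

Since $1-\gamma_k\le\min\{2,Ck^2/d^2\}$, we have $|\bar c_k|\le C\max\{k,d\}^{-2}$. Let $(\omega_k)_{k\ge1}$ be the probability distribution proportional to $\max\{k,d\}^{-2}$. Its normalizing sum is at most $2/d$, so
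$$|\bar c_k(n,p)|/\omega_k\le C/d.\tag{14}$$

### C. Clearing the Market

Given an estimate $\widehat Z$ of the excess demand, which need not be monotone, the DA posts
$$\hat p=\underline p+\operatorname{Leb}\{p\in\mathcal P:\widehat Z(p)>0\}.\tag{15}$$

**Algorithm 1: Residual Signaling** (for $1+N\xi\le N$ and $I\ge\lambda$)

1. The DA publishes independent frequencies $k_n\sim\omega$.
2. EU $n$ reports (11) with $z_n=\psi_{k_n}(\theta_n)$.
3. The DA applies (15) to
$$\widehat Z(p)=\sum_n\Big[\widehat P_{n,p}(\bar Y_n)+\frac{\bar c_{k_n}(n,p)}{\omega_{k_n}}U_n-\mathsf G_n(p)-G_n^{nc}\Big].$$
4. EU $n$ plays $(\mathsf D_n(\theta_n,\hat p),\mathsf G_n(\hat p))$.

**Algorithm 2: Smoothed Response** (for $1+N\xi\le N$ and $I<\lambda$)

1. The EUs send unbiased readings.
2. The DA applies (15) to $\widehat Z(p)=\sum_n[\widehat P_{n,p}(\bar Y_n)-\mathsf G_n(p)-G_n^{nc}]$.
3. EU $n$ plays $(P_{n,\hat p}(\theta_n),\mathsf G_n(\hat p))$.

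The demand in Algorithm 2 is an average of feasible demands, so it is feasible. The EUs give up some efficiency to make their total import predictable.

## VI. ANALYSIS OF THE ALGORITHMS

### A. Preliminary Results

*Lemma 3:* If $m\ge1/2$, then $\|\widehat P_{n,p}(\bar Y_n)-P_{n,p}(\theta_n)\|_4^2\le Cm/K^2$ for all $n$, $p$ and $\theta$.

The proof is in the Appendix.

*Lemma 4:* Let $F$ have slope at most $-\kappa N$ on $\mathcal P$ and a root $p^\circ\in\mathcal P$. If $\|\widehat Z(p)-F(p)\|_4\le\sigma$ for every $p\in\mathcal P$, then the price (15) satisfies $\mathbb E(\hat p-p^\circ)^2\le8\sigma^2/(\kappa N)^2$.

*Proof:* The sets $\{\widehat Z>0\}$ and $\{F>0\}$ differ only within
$$A=\{p\in\mathcal P:|\widehat Z(p)-F(p)|\ge\kappa N|p-p^\circ|\}.$$
Hence $(\hat p-p^\circ)^2\le\operatorname{Leb}(A)^2\le4\int_A|p-p^\circ|\,dp$. Put $y_0=\sigma/(\kappa N)$. By Markov's inequality, the expectation is at most $8\int_0^\infty y\min\{1,(y_0/y)^4\}\,dy=8y_0^2$. ■

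For independent centered variables, expanding the fourth power gives
$$\Big\|\sum_nX_n\Big\|_4^2\le\sqrt3\sum_n\|X_n\|_4^2.\tag{16}$$

### B. Proof of Theorem 1

Note that $m\ge1/2$, since $\lambda,I\le N$.

*Case 1: $1+N\xi\le N$ and $I\ge\lambda$.* Use Algorithm 1. By (12) and (13), $\widehat Z(p)$ is unbiased for $Z(p,\theta)$. By (14), each residual term has squared $L^4$ norm at most $Cd^{-2}(1+N/I)$. This is at most $Cm/K^2$, because $N/I\le2m$. Lemma 3 and (16) allow $\sigma^2=CNm/K^2$ in Lemma 4, so $\mathbb E(\hat p-p^*)^2\le Cm/(NK^2)$. By Lemma 1 and the Lipschitz bound on $Z$,
$$\mathbb E\operatorname{Gap}\le C(N+\xi N^2)\,\mathbb E(\hat p-p^*)^2\le C\lambda m/K^2 .$$

*Case 2: $1+N\xi\le N$ and $I<\lambda$.* Use Algorithm 2. Now $\widehat Z$ is unbiased for $F(p)=\mathbb E_\zeta Z(p,(\theta_n^\zeta)_n)$. This function inherits the slopes and boundary signs of $Z$, so it has a root $p^\circ\in\mathcal P$. Since $|F(p^*)|\le2N\mathbb E|\zeta|$, we have $|p^\circ-p^*|\le C/K$. As in Case 1, $\mathbb E(\hat p-p^\circ)^2\le Cm/(NK^2)$.

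The realized imbalance is $F(\hat p)$. Convexity of $\Lambda_n$ and (3) give
$$\operatorname{Gap}\le CN\big[\mathbb E\zeta^2+(\hat p-p^*)^2\big]+C\xi N^2(\hat p-p^\circ)^2 .$$
Its expectation is at most $C(N+\lambda m)/K^2$, and here $N\le2\lambda m$.

*Case 3: $1+N\xi>N$.* The EUs send unbiased readings and play the balanced dispatch $x=x^*(\check\theta)$, where $\check\theta_n=\operatorname{proj}_{[-1,1]}\bar Y_n$. By (2) and the optimality of $x$ at $\check\theta$,
$$\frac\kappa2\|x-x^*\|^2\le\operatorname{Gap}\le\sum_n2\tilde a_n(\check\theta_n-\theta_n)(D_n-D_n^*)\le\kappa^{-1}\|\check\theta-\theta\|\,\|x-x^*\| .$$
Hence $\mathbb E\operatorname{Gap}\le CN/\tau$. Here $\lambda=N$ and $m\in[1/2,1]$, so $K^2\le C\tau$ by (4). This gives the claim. ■

### C. The Upper Bound in Theorem 3

Keep $M'$ and $k_*$ from Sec. IV-D, and let constants depend on $f$. Take $k=\lfloor(1-\epsilon)k_*\rfloor$, and let $P$ be the best approximation of $f$ of degree at most $k$. The EUs report (11) with $z_n=(f-P)(\theta_n)/e_k(f)$. The DA outputs the unbiased estimate
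$$X=\frac1N\sum_n\big[\widehat P(\bar Y_n)+e_k(f)U_n\big].$$

The terms $U_n$ contribute variance $e_k(f)^2/(2I)$. By Bernstein's growth inequality [15], a polynomial of degree at most $k$ bounded by $1$ on $[-1,1]$ is bounded by $5^k$ on the disc $|z|\le2$. Cauchy's estimate thus gives $|P^{(l)}(\theta_n)|\le C\,l!\,5^k$. By (12), the remaining variance is at most
$$\frac{Ck\,25^kk!}N=\frac{(M')^{-\epsilon+o(1)}}I=o\Big(\frac{e_k(f)^2}I\Big).$$
Letting $\epsilon\to0$ completes the proof. ■

## VII. CONSEQUENCES

Consider Example 1 with $T\ge\max\{2,V\}$, and write $M=N/(1+I)\ge m_0$. The symbol $\asymp$ means equality up to constant factors, which may depend on the quantities held fixed.

### A. The Cost of a Capacity Limit

*Corollary 1:* Fix $\xi_0$ and let $\xi\le\xi_0/N$.

(a) For fixed $T$ and $V$, $\ \mathcal R\asymp M(\log\log M/\log M)^2$.

(b) Uniformly over $T/V\ge\log(e+N)$, $\ \mathcal R\asymp VM/(T\log M)$.

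*Proof:* Here $\lambda\asymp1$ and $m\asymp M$. Apply Theorems 1 and 2. ■

By (a), a market of $N$ EUs releasing $I$ nats has the same order of total gap as a market of $N/(1+I)$ EUs releasing nothing. In particular, a bounded gap requires $I=\Omega(N)$.

By (b), reaching a sufficiently small gap $\delta$ takes order $VM/(\delta\log M)$ rounds. The stochastic gradient methods of [1] reach a performatively stable equilibrium in order $1/\delta$ rounds. When the target is the VE, no protocol of budget $I$ improves this dependence on $\delta$.

For comparison, suppose that no demand limit binds for $\theta\in\Theta$ and $p\in\mathcal P$. Then $Z$ is affine in $\theta$. Substituting $\bar Y$ in the affine formula, Lemmas 1 and 4 give a gap of at most $C(1+N\xi)/\tau$ with $I=0$. The growth in $M$ is therefore caused by the capacity limit.

### B. Priced Information and Adjacency

In [1], information has a unit cost and squared biases are bounded by an adjacency level.

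*Corollary 2:* Fix $T$, $V$ and $\xi_0$, and let $\xi\le\xi_0/N$.

(a) For a fixed unit cost $c^I>0$ and large $N$,
$$\inf_{\text{protocols}}\ \sup_\theta\Big[\mathbb E_\theta\operatorname{Gap}+c^I\sum_nI_n(\theta)\Big]\asymp\sqrt N\,\frac{\log\log N}{\log N}.$$

(b) Replace the budget by the requirement that readings be Gaussian, with their reference variance and squared bias at most $\alpha$. There is $\alpha_0>0$ such that, for $1/N\le\alpha\le\alpha_0$, the minimax gap is of order
$$\frac1\alpha\Big(\frac{\log\log(1/\alpha)}{\log(1/\alpha)}\Big)^2.$$

*Proof:* (a) Let $I_*=\sqrt N\log\log N/\log N$. At budget $I_*$, Cor. 1(a) gives $\mathcal R\asymp I_*$. A protocol that exceeds this budget pays at least $c^II_*$ for some $\theta$.

(b) Such protocols have budget $N\tau\alpha/2$, which gives the lower bound. The squared biases in (11) are at most $3I/(N\tau)$, so our algorithms are admissible with $I=N\tau\alpha/3$. For both budgets $M\asymp1/\alpha$. ■

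### C. Stiff Penalties

Theorems 1 and 2 also show that budgets $I\le\lambda$ improve the gap by at most a constant factor. If $\xi>0$ is held fixed as $N$ grows, then $\mathcal R\asymp NV/T$ for every budget with $M\ge m_0$. In that regime, computing the VE from averaged unbiased readings is optimal up to a constant.

## VIII. CONCLUSION

We have determined the order of the best efficiency gap attainable from readings in a market with a capacity limit, as a function of the information measure of [1]. Unbiased readings reveal a polynomial part of the demand curves. The remainder must be either signaled through the bias or smoothed away by the EUs, and the imbalance penalty decides which is better. Three questions remain open: the upper bound for a single round, lower bounds beyond a constant number of nats per EU, and the design of a contract that makes residual signaling an equilibrium.

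## APPENDIX

*Proof of Lemma 2:* Put $A=\tau\rho^2$ and $z=\sqrt\tau\,(u-\int u\,d\mu)$. Then $z^2\le4A$, $\int z\,d\mu=0$ and $\int z^2d\mu\le A$. The quantity to be bounded is
$$\int\frac{\big(\int\phi(y-z)\,s\,d\mu\big)^2}{\int\phi(y-z)\,d\mu_t}\,dy .$$
Since $\mu_t\ge\mu/2$, Jensen's inequality bounds the denominator below by $\frac12\phi(y)e^{-A/2}$. In the numerator, expand $\phi(y-z)=\phi(y)\sum_lH_l(y)z^l/l!$. The terms with $l\le k$ integrate to zero against $s\,d\mu$. By orthogonality and $4A\le k$,
$$\chi^2\le2e^{A/2}\sum_{l>k}\frac{(4A)^l}{l!}\le2e^{k/8}\Big(\frac{4A}k\Big)^k\sum_{l\ge0}\frac{k^l}{l!}\le2\Big(\frac{13A}k\Big)^k.\qquad■$$

*Proof of Lemma 3:* The function $\varphi$ is analytic on the disc $|z|\le3/2$, where $|\varphi'(z)|=|4-z^2|^{-1/2}\le1$. Let $u\in[-1,1]$ and $1\le l\le k$. On the circle of radius $l/(2k)$ around $u$, we have $|\operatorname{Im}\varphi|\le l/(2k)$, so $|\psi_k|\le e^{l/2}$. Cauchy's estimate gives
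$$|\psi_k^{(l)}(u)|\le l!\,e^{l/2}(2k/l)^l\le(4k)^l.$$
Derivatives of order $l>k$ vanish. For $l\ge2$, it follows that
$$|P_{n,p}^{(l)}(u)|\le\sum_{k=1}^d6k^{-2}(4k)^l\le6\cdot4^ld^{\,l-1}.$$
The final bound also holds for $l=1$, since $P_{n,p}$ is an average of $2$-Lipschitz functions of $u$.

Gaussian hypercontractivity [16, Ch. 5] states that $\|\sum_l\alpha_lH_l(g)\|_4^2\le\sum_l3^l\,l!\,\alpha_l^2$. Apply it to (12), and use $d^l/l!\le e^l\binom dl$:
$$\|\widehat P_{n,p}(\bar Y_n)-P_{n,p}(\theta_n)\|_4^2\le\frac{36}{d^2}\sum_{l=1}^d\frac{(48d^2/\tau)^l}{l!}\le\frac{36}{d^2}\Big(1+\frac{131d}\tau\Big)^d .$$
If $d=1$, the last power is at most $132$. Otherwise $131d\le K$, and by (4) it is at most $(1+K/\tau)^K\le e+m$. Since $m\ge1/2$ and $d\ge K/262$, the lemma follows. ■
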